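# An Õ(√n)-per-Update Algorithm for Maintaining Optimal Continuous Voltage Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A processor with Dynamic Voltage Scaling saves energy by adapting its speed to the deadlines of its jobs. Li, Yao and Yuan compute the minimum-energy preemptive schedule of $n$ jobs on one processor in $O(n^2)$ time. In this paper we show that the schedule can be maintained in sublinear time while jobs are inserted and deleted. In the continuous model, an update takes $\tilde O(\sqrt n)$ worst-case time, and so does a query for the exact minimum energy or for the speed and job at a given time. The main tool is a structure that maintains an $s$-schedule, for a fixed speed $s$, in $O(\log^4 n)$ time per operation. In the discrete model with $d$ speeds, we maintain the minimum energy in $\tilde O(\min\{d,\sqrt n\})$ time per update. The algorithms are deterministic, use unit-cost real arithmetic and represent schedules implicitly. Under the Online Matrix-Vector (OMv) conjecture, neither the continuous nor the discrete bound can be improved by a polynomial factor.

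## 1 Introduction

The power drawn by a processor grows faster than its speed, so work should be spread as evenly as the deadlines permit. Dynamic Voltage Scaling (DVS) makes this possible. In the model of Yao, Demers and Shenker [17], each job has an arrival time, a deadline and a workload, and any speed may be used. They characterized the optimal schedule and gave an $O(n^3)$ algorithm for it. Li, Yao and Yao [10] obtained $O(n^2\log n)$ by repeatedly splitting the jobs with an *$s$-schedule*, the earliest-deadline-first schedule at constant speed $s$. Li, Yao and Yuan [11] computed an $s$-schedule of sorted jobs in linear time and reached $O(n^2)$, the best published bound we know. Shioura, Shakhlevich and Strusevich [14] treated the problem by submodular optimization.

The discrete model, in which only $d$ given speeds are allowed, goes back to Ishihara and Yasuura [6]. Kwon and Kim [8] reduced it to the continuous model. Li and Yao [9] solved it in $O(dn\log n)$ time, and this was improved to $O(n\log\max\{d,n\})$ in [11].

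All of these algorithms start from scratch when a job is added, cancelled or revised. One such change can alter the speed of every job, and we know of no earlier sublinear update bound. The closest work is on unit jobs in unit time slots, that is, on matchings in convex bipartite graphs. Brodal, Georgiadis, Hansen and Katriel [3] maintain the matched vertices in $O(\log^2 n)$ amortized time and report a mate in $O(\sqrt n\log^2 n)$ amortized time. They do not treat arbitrary workloads or variable speeds.

We determine the complexity of the dynamic problem, up to subpolynomial factors and assuming the OMv conjecture. Our upper bounds are deterministic and worst-case, in the real RAM model.

- For a fixed $s$, the $s$-schedule can be maintained implicitly in $O(\log^4 n)$ time per operation (Theorem 1). This includes an exact feasibility test.
- After $\tilde O(n)$ preprocessing, the exact minimum energy after any $k\ge1$ changes can be found in $\tilde O(k)$ time (Theorem 2). The optimal continuous schedule can therefore be maintained implicitly in $\tilde O(\sqrt n)$ time per operation (Theorem 3).
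- With $d$ speeds, the minimum energy can be maintained in $\tilde O(\min\{d,\sqrt n\})$ time per update (Theorem 4).
- Under the OMv conjecture [5], the bounds of Theorems 3 and 4 admit no polynomial improvement (Theorem 5).

Several ingredients are known. Splitting jobs by speed comes from [9, 10], and our monotonicity lemma is an instance of Topkis's argument [15]. Storing one breakpoint per tree node is the idea of Overmars and van Leeuwen [13], and trees of envelopes underlie the static structures for submatrix maxima in Monge matrices [7, 4]. We also use Monge matrix searching [2] and Megiddo's parametric search [12]. Our main new step is to store values only for pairs of nodes whose breakpoints fall inside each other. Each node is in $O(\log n)$ such pairs, so the structure can absorb changes to arrival times and deadlines alike.

Section 2 gives the model and the structural lemmas. Section 3 maintains an $s$-schedule, and Section 4 maintains the optimal continuous schedule. Section 5 treats the discrete model and the lower bound. Section 6 concludes.

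## 2 Models and Preliminaries

There is one processor, and preemption is allowed. Job $j_k$ needs $R_k>0$ units of work within its interval $I_k=[a_k,b_k)\subseteq[0,1)$. Arrival times and deadlines are called *endpoints*. Running at speed $s$ takes power $P(s)=s^\alpha$, where $\alpha>1$ is fixed. An *update* inserts or deletes a job, and $n$ is an upper bound on the number of jobs present. Arithmetic operations, comparisons of reals and evaluations of $P$ take unit time. The notation $\tilde O$ hides polylogarithmic factors.

We use the following result of [17]. There is an optimal schedule whose speed $\sigma(t)$ is a step function, and in which each job $j_k$ runs only at times where $\sigma$ attains its minimum over $I_k$. We take $\sigma$ right-continuous, and zero when no job runs. The minimum energy is $E=\int P(\sigma(t))\,dt$.

**Definition 1.** The *$s$-schedule* always runs, at speed $s$, a pending job of earliest deadline. A job still unfinished at its deadline is dropped. Ties are broken by arrival time and then by index.

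A *region* is a finite union of half-open intervals $[x,y)$. For $s>0$ and a region $X$, put
$$f_s(X)=\sum_{I_k\subseteq X}R_k-s|X|,\qquad F_s=\max_X f_s(X).$$
Checking each job separately gives
$$f_s(X\cup Y)+f_s(X\cap Y)\ge f_s(X)+f_s(Y).\tag{1}$$
Also, if $p\notin X$, then $f_s(X)$ is the sum of the values of the parts of $X$ to the left and right of $p$.

**Lemma 1.** Let $s>0$.

(a) $F_s=\int\max\{\sigma(t)-s,0\}\,dt$. Both $\{\sigma\ge s\}$ and $\{\sigma>s\}$ maximize $f_s$, and the former is the largest maximizer.

(b) Under any tie-breaking rule, the $s$-schedule leaves exactly $F_s$ work unfinished.

(c) An optimal schedule is obtained by running at speed $\sigma(t)$, at each time $t$ with $\sigma(t)>0$, the job that the $\sigma(t)$-schedule runs at $t$.

*Proof.* (a) Jobs inside $X$ are executed inside $X$, so $f_s(X)\le\int_X(\sigma-s)$. For the two stated regions equality holds, because a job executed in either has its whole interval there. The claims follow.

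(b) For any region $Y$, at least $f_s(Y)$ work is left unfinished. Equality holds exactly when

$(*)$ all of $Y$ is spent on jobs inside $Y$, and all other jobs are finished.

For each unfinished job $j_k$, take the longest interval $[c_k,b_k)$ that is spent entirely on jobs with deadline at most $b_k$. It contains $I_k$. A job executed in it cannot arrive before $c_k$, since the interval could then be extended. The union of these intervals satisfies $(*)$.

(c) Let $s$ be a positive value of $\sigma$. By (a) and (b), both $\{\sigma\ge s\}$ and $\{\sigma>s\}$ satisfy $(*)$. Hence the $s$-schedule finishes every job with $\min_{I_k}\sigma=s$, and executes it only within $\{\sigma=s\}$. The combined schedule is thus feasible, and its speed is $\sigma$. ∎

We call the schedule in (c) *OPT*.

**Definition 2.** A *block* is an interval $A=[l(A),r(A))$. If $l(A)=r(A)=t$, it is a *point* and is written $t$. A nonempty block is *plain* if no endpoint lies in its interior. We write $A\prec C$ if $r(A)\le l(C)$, and call $G(A,C)=[r(A),l(C))$ the *gap*.

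A *chain* is a sequence $\mathcal A=(A_0,\dots,A_m)$ with $A_0\prec\dots\prec A_m$. A region is *admissible* for $\mathcal A$ if it lies in $[l(A_0),r(A_m))$ and contains the gaps between consecutive blocks. Let $Z(\mathcal A)$ be the maximum of $f_s$ over admissible regions, and let $X_s(\mathcal A)$ be the largest maximizer. Put
$$F(A)=Z(A),\qquad Z^\circ(A,C)=Z(A,C)-f_s(G(A,C)).$$

The dependence on $s$ is left implicit. Every maximizer is a union of the gaps and some job intervals, so the maximum exists. By (1), maximizers are closed under union, so there is a largest one. The definitions give the following property.

**Locality.** $F(A)$ depends only on the jobs inside $A$. The value $Z^\circ(A,C)$ depends only on the jobs with $a_k\in A$ or $b_k\in(l(C),r(C)]$.

**Lemma 2.** We have $X_s(A_i)\subseteq X_s(\mathcal A)$ for every $i$, and $X_s(\mathcal A)\subseteq X_{s'}(\mathcal A)$ for $s'\le s$.

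*Proof.* Write either claim as $X\subseteq X'$, with $s'=s$ in the first. Then $X\cap X'$ is admissible in the problem defining $X$, and $X\cup X'$ in the problem defining $X'$. By (1),
$$f_{s'}(X\cup X')-f_{s'}(X')\ge f_s(X\cup X')-f_s(X')\ge f_s(X)-f_s(X\cap X')\ge0 .$$
Since $X'$ is the largest maximizer, $X\subseteq X'$. ∎

For a nonempty block $A_i$, the speeds with $A_i\subseteq X_s(\mathcal A)$ therefore form an interval $(0,\lambda]$, where $0\le\lambda<\infty$. It is closed on the right because the maxima with and without the requirement $A_i\subseteq X$ are both continuous in $s$. We call $\lambda$ the *level* of $A_i$ in $\mathcal A$.

**Lemma 3 (Monge property).** If $A\prec B\prec C\prec D$, then
$$Z(A,D)+Z(B,C)\ge Z(A,C)+Z(B,D).$$

*Proof.* Take maximizers for $(A,C)$ and $(B,D)$. Their union is admissible for $(A,D)$ and their intersection for $(B,C)$. Apply (1). ∎

**Lemma 4.** For $m\ge1$,
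$$Z(A_0,\dots,A_m)=\max_{0=i_0<\dots<i_q=m}\ \Big(\sum_{h=1}^{q}Z(A_{i_{h-1}},A_{i_h})-\sum_{h=1}^{q-1}F(A_{i_h})\Big).$$
The maximum is attained when $i_1,\dots,i_{q-1}$ are exactly the inner indices $i$ with $A_i\not\subseteq X_s(\mathcal A)$. Every maximizing sequence contains these indices.

*Proof.* Fix a sequence and let $Y_h$ be a maximizer for its $h$-th pair. The intersection of $Y_1\cup\dots\cup Y_h$ with $Y_{h+1}$ lies in $A_{i_h}$. So by (1), $f_s(\bigcup_h Y_h)$ is at least the value of the sequence. This union is admissible for $\mathcal A$ and contains every skipped block. Hence the value is at most $Z(\mathcal A)$, and in case of equality all skipped blocks lie in $X_s(\mathcal A)$.

Now let $X=X_s(\mathcal A)$ and take the stated sequence. For $0<h<q$ choose $p_h\in A_{i_h}\setminus X$ and put $V_h=X_s(A_{i_h})$. By Lemma 2, $p_h\notin V_h$. Set $p_0=-\infty$, $p_q=\infty$ and $V_0=V_q=\emptyset$. Let $Y_h$ consist of

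- the part of $V_{h-1}$ to the left of $p_{h-1}$,
- the part of $X$ between $p_{h-1}$ and $p_h$, and
- the part of $V_h$ to the right of $p_h$.

Then $Y_h$ is admissible for the $h$-th pair. Additivity at the points $p_h$ gives $\sum_h f_s(Y_h)=f_s(X)+\sum_h f_s(V_h)$. So this sequence has value at least $Z(\mathcal A)$. ∎

Suppose $A$ is cut into a nonempty left part $A^-$ and a nonempty right part $A^+$. For $A\prec C$ define
$$\Delta_A(C)=Z(A^-,C)-Z(A^+,C)-F(A)+F(A^+).$$

**Lemma 5.** Let $A\prec C$.

(a) We have $\Delta_A(C)\ge0$ if and only if $A^+\subseteq X_s(A,C)$. Moreover,
$$Z(A,C)=\begin{cases}Z(A^-,C)&\text{if }\Delta_A(C)\ge0,\\ Z(A^+,C)+F(A)-F(A^+)&\text{otherwise.}\end{cases}\tag{2}$$

(b) If $C\prec D$, then $\Delta_A(C)\le\Delta_A(D)$.

(c) For a point $t\ge r(A)$, the value $\Delta_A(t)$ depends on $t$ and on the jobs only through the set of jobs with $a_k\in A$ and $b_k\le t$.

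(d) If $A$ is plain, then $F(A)=\max\{0,f_s(A)\}$ and
$$Z(A,C)=\max\{Z(l(A),C),\,Z(r(A),C)\}.\tag{3}$$
The first term attains the maximum if and only if $A\subseteq X_s(A,C)$.

*Proof.* For (a), apply Lemma 4 to $(A^-,A^+,C)$. This chain has the same admissible regions as $(A,C)$, and $Z(A^-,A^+)=F(A)$. Part (b) is Lemma 3. For (c), subtract $f_s([r(A),t))$ from both $Z(A^-,t)$ and $Z(A^+,t)$; only the stated jobs remain. For (d), a job interval that meets $A$ contains it, so a maximizer contains all of $A$ or none of it. ∎

Reversing time gives *mirror* versions of these statements, in which the right block $C$ is cut.

## 3 Maintaining an $s$-Schedule in Polylogarithmic Time

**Theorem 1.** For a fixed $s>0$, there is a deterministic structure of size $O(n\log n)$ that maintains $F_s$ in $O(\log^4 n)$ worst-case time per update. Within the same time it reports the job that the $s$-schedule runs at a given time.

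By Lemma 1, the jobs are feasible at speed $s$ exactly when $F_s=0$. For unit jobs on a fixed sequence of unit slots, the theorem gives the size of a maximum matching and the mate of any slot in polylogarithmic worst-case time.

We store the points $(a_k,b_k)$, with weights $R_k$, in a dynamic range tree [16]. It supports updates and rectangle sums in $O(\log^2 n)$ worst-case time, and so evaluates $f_s$ on any interval.

The endpoints cut $[0,1)$ into plain blocks. These are the leaves of an AVL tree. We identify each node $A$ with the union of its leaves, and $A^-,A^+$ with its children.

**Definition 3.** For an internal node $A$, let $\beta(A)$ be the least $t\ge r(A)$ with $\Delta_A(t)\ge0$, or $\infty$ if there is none. For an internal node $C$, let $\bar\beta(C)\le l(C)$ be the mirror quantity. Internal nodes $A\prec C$ form a *locked pair* if
$$l(C)<\beta(A)\le r(C)\qquad\text{and}\qquad l(A)\le\bar\beta(C)<r(A).$$

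By Lemma 5(b, c), $\Delta_A(t)$ is nondecreasing in $t$, and $\beta(A)$ is $r(A)$, a deadline or $\infty$. The right partners of a node lie on one root-to-leaf path, determined by $\beta$. Its left partners lie on another, determined by $\bar\beta$. So each node belongs to $O(\log n)$ locked pairs.

The structure stores $F$ at every node and $\beta,\bar\beta$ at every internal node. A dictionary holds $Z^\circ(A,C)$ for each locked pair, and each node keeps a list of its entries. Algorithm 1 recovers all other values.

> **Algorithm 1.** Eval$(A,C)$, where $A\prec C$ are nodes or points.
>
> 1. If both are points, return $f_s(G(A,C))$.
> 2. If $A$ is a leaf, return $\max\{\mathrm{Eval}(l(A),C),\mathrm{Eval}(r(A),C)\}$.
> 3. If $A$ is internal and $\beta(A)\le l(C)$, return $\mathrm{Eval}(A^-,C)$.
> 4. If $A$ is internal and $\beta(A)>r(C)$, return $\mathrm{Eval}(A^+,C)+F(A)-F(A^+)$.
> 5. If the mirror of line 2, 3 or 4 applies to $C$, use it.
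> 6. Return the stored $Z^\circ(A,C)$ plus $f_s(G(A,C))$.

**Example 1.** Let $s=1$, and take three jobs with intervals $[0.1,0.2)$, $[0,0.4)$, $[0,0.6)$ and workloads $0.05$, $0.12$, $0.08$. Cut $A=[0,0.2)$ at $0.1$. Then $\Delta_A(t)$ equals $-0.05$ for $0.2\le t<0.4$, equals $-0.03$ for $0.4\le t<0.6$, and equals $0.05$ afterwards. So $\beta(A)=0.6$. Line 4 handles $C=[0.3,0.5)$ and line 3 handles $C=[0.7,0.8)$. For $C=[0.5,0.7)$ neither applies, and we turn to $\bar\beta(C)$.

During an update, only some nodes are *ready*. We keep the invariant that descendants of ready nodes are ready, and that all data for ready nodes and for locked pairs of ready nodes are correct.

**Lemma 6.** If $A$ and $C$ are ready nodes or points, Algorithm 1 returns $Z(A,C)$ in $O(\log^2 n)$ time.

*Proof.* Line 2 is (3). Lemma 5(b) gives
$$\Delta_A(l(C))\le\Delta_A(C)\le\Delta_A(r(C)),$$
so lines 3 and 4 agree with (2). If exactly one argument is a point, one of lines 2–5 applies. Thus line 6 is reached only by two internal nodes, and they form a locked pair.

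Each call descends in one argument, and branching occurs only when an argument is a leaf. So there are $O(\log n)$ calls, and at most four range sums and dictionary searches. ∎

**Lemma 7.** A node $A$ whose children, if any, are ready can be made ready in $O(\log^3 n)$ time.

*Proof.* For a leaf, use Lemma 5(d). Otherwise compute $F(A)=\mathrm{Eval}(A^-,A^+)$. Find $\beta(A)$ by binary search over the endpoints, where each test of $\Delta_A(t)$ evaluates $Z(A^-,t)$ and $Z(A^+,t)$. Next walk down the tree to find all ready $C$ for which $(A,C)$ is locked. For each of them compute
$$Z(A,C)=\max\{\mathrm{Eval}(A^-,C),\ \mathrm{Eval}(A^+,C)+F(A)-F(A^+)\}$$
and store $Z^\circ(A,C)$. Treat $\bar\beta(A)$ and the left partners symmetrically. There are $O(\log n)$ evaluations, all on ready nodes or points. ∎

To perform an update, we modify the range tree, split or merge at most two pairs of leaves, and rebalance. Call a node *affected* if it is new, its children changed, its closure contains an endpoint of the updated job, or it has an affected descendant. There are $O(\log n)$ affected nodes. We discard their data and their locked pairs, and do the same for deleted nodes.

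By locality and Lemma 5(c), the values $F,\beta,\bar\beta$ of all other nodes are unchanged. The same holds for the locked pairs among those nodes and their values $Z^\circ$. We then make the affected nodes ready from the bottom up, in $O(\log^4 n)$ total time. The root holds $F_s$.

It remains to find the job running at a given time.

**Lemma 8.** Let $t<b$. At time $t$ in the $s$-schedule, the total remaining work of the jobs with $a_k\le t<b_k\le b$ is
$$Z^\circ([0,t),b)-F([0,t))+\sum_{a_k=t,\ b_k\le b}R_k.\tag{4}$$

*Proof.* Keep the jobs with $a_k<t$ and $b_k\le b$, and lower to $t$ every deadline that exceeds $t$. Before time $t$, the kept jobs have priority over all others. So their execution is an $s$-schedule of the truncated instance, under a suitable tie-breaking rule.

For $X\subseteq[0,t)$, a truncated job lies in $X$ exactly when the original lies in $X\cup[t,b)$. By Lemma 1(b), the unfinished work is therefore $Z^\circ([0,t),b)$. Of this, $F([0,t))$ belongs to jobs with $b_k\le t$, again by Lemma 1(b). The last sum adds the jobs arriving at $t$. ∎

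A binary search finds the least deadline $b$ for which (4) is positive. If there is none, the processor is idle. Jobs with deadline $b$ are served in order of arrival, so the amount (4) is the last part of their work that has arrived by time $t$. The running job is then found in a search tree of the jobs, ordered by deadline, arrival time and index, with subtree sums of workloads.

To evaluate (4), cover $[0,t)$ by $O(\log n)$ nodes and at most one new plain block. Join them under $O(\log n)$ temporary nodes. The resulting tree has height $O(\log n)$ and root $[0,t)$. Make its new nodes ready by Lemma 7, run the binary search, and discard them. This takes $O(\log^4 n)$ time, and Theorem 1 follows.

## 4 An $\tilde O(\sqrt n)$ Dynamic Continuous DVS Algorithm

The optimal schedule may use many speeds, so we cannot keep a copy of the above structure for each. Instead we preprocess a job set for all speeds at once, and handle later changes in time nearly linear in their number.

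**Theorem 2.** A set $J^0$ of at most $n$ jobs can be preprocessed deterministically in $\tilde O(n)$ time so that the following holds. Given $k$ updates that turn $J^0$ into a set $J$, each of the following can be computed for $J$ in $\tilde O(k+1)$ worst-case time:

- the minimum energy;
- the speed of a given job in OPT;
- the speed and the job of OPT at a given time.

In particular, the exact energy cost of adding or removing one job can be found in polylogarithmic time.

### 4.1 Two tools

Call a procedure with parameter $s>0$ *affine* if the numbers depending on $s$ are kept as affine functions of $s$, and its control flow depends on $s$ only through their signs. A *round* is a batch of sign tests that are all known before any of them is answered. The next lemma is Megiddo's method [12] in the form we need.

**Lemma 9.** Suppose an affine procedure with time $T$ and $D$ rounds decides a property that holds on $(0,\theta]$ and fails on $(\theta,\infty)$, where $0\le\theta<\infty$. In $O(DT\log T)$ time we can find $\theta$, together with the run of the procedure for all $s$ slightly larger than $\theta$.

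*Proof.* Maintain $x\le\theta<y$, starting with $x=0$ and $y=\infty$. In each round, sort the roots of the tested functions that lie in $(x,y)$. Locate $\theta$ among them by binary search, using $O(\log T)$ ordinary runs, and shrink $(x,y)$ accordingly. Every test of the round now has constant sign on $(x,y)$.

At the end, the same run is valid throughout $(x,y)$. This interval contains values above $\theta$, so the property fails on all of it. Hence $\theta=x$. ∎

For a continuous piecewise linear function $h$ of the speed, define
$$\Phi[h](s)=-\int_0^s h'(u)P'(u)\,du .$$
This is linear in $h$, and $\Phi[c-Ls](s)=L\,P(s)$. If $h=h_1$ on $(0,\theta]$ and $h=h_2$ on $(\theta,\infty)$, then
$$\Phi[h](s)=\begin{cases}\Phi[h_1](s)&s\le\theta,\\ \Phi[h_2](s)+\Phi[h_1-h_2](\theta)&s>\theta.\end{cases}\tag{5}$$
By Lemma 1(a), the derivative of $F_s$ is $-|\{\sigma\ge s\}|$ almost everywhere. Thus, for every $S\ge\max\sigma$,
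$$E=\Phi[s\mapsto F_s](S).\tag{6}$$

### 4.2 Preprocessing for all speeds

Build the balanced tree of Section 3 for $J^0$.

**Lemma 10.** After $\tilde O(n)$ preprocessing, for nodes or points $A\prec C$ and any $s$, the values $F(A)$ and $Z(A,C)$ can be computed by an affine procedure in $\tilde O(1)$ time. The values $\Phi[F(A)](s)$ and $\Phi[Z(A,C)](s)$ can also be computed in $\tilde O(1)$ time.

*Proof.* Call $A\prec C$ *linked* if some job has $a_k\in A$ and $b_k\in(l(C),r(C)]$. If they are not linked, the parts of a region in $A$ and in $C$ can be optimized independently, so
$$Z(A,C)=Z(A,l(C))+Z(r(A),C)-f_s(G(A,C)).\tag{7}$$
For internal $A$, Lemmas 2 and 5(a) show that $\Delta_A(C)\ge0$ holds exactly on an interval $(0,\theta(A,C)]$ of speeds. The *record* of $(A,C)$ consists of $\theta(A,C)$ and $\Phi[\Delta_A(C)](\theta(A,C))$. We store:

1. for every node $A$, the linear pieces of $F(A)$ and the values of $\Phi[F(A)]$ at its breakpoints;
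2. for every internal node $A$, the records of $(A,t)$, where $t$ is $r(A)$ or a later deadline of a job arriving in $A$, and likewise the mirror records;
3. the record of every linked pair of internal nodes.

The slope of $F(A)$ is $-|X_s(A)|$, and the regions $X_s(A)$ are nested unions of leaves. So item 1 has total size $O(n\log n)$. Item 2 also has size $O(n\log n)$. Each job links $O(\log^2 n)$ pairs, so item 3 has size $O(n\log^2 n)$.

*Evaluation.* Use the first rule that applies.

- For two points, use a range sum.
- If an argument is a leaf, use (3) or its mirror.
- For an internal node $A$ and a point $t$, find the last stored $t'\le t$. By Lemma 5(c), $\Delta_A(t)=\Delta_A(t')$ at all speeds. Compare $s$ with $\theta(A,t')$ and descend by (2). The mirror case is symmetric.
- For a linked pair, compare $s$ with $\theta(A,C)$ and descend by (2).
- For an unlinked pair, use (7).

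Along any sequence of calls, (3) and its mirror are used at most twice in total, and (7) at most once. So there are $O(\log n)$ calls, and the procedure is affine.

The same recursion computes $\Phi$. At a step using (2), apply (5) with the stored record, which needs only one recursive call. At a step using (3), the switch between the two terms occurs at the level of the leaf, by Lemma 5(d). Find this level with Lemma 9, and apply (5) with at most three recursive calls. Such steps increase the number of calls by only a constant factor.

*Construction.* Process the heights $h=0,1,\dots$ in order. First compute item 1 for the nodes of height $h$, then item 2. Then compute item 3 for the pairs whose larger height is $h$, in increasing order of the height of $A$. In this order, evaluating $F(A)=Z(A^-,A^+)$ or $\Delta_A(C)$ uses only data already stored. Each record therefore costs $\tilde O(1)$ by Lemma 9.

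The pieces of $F(A)$ are found from left to right. Lemma 9, applied with a property that always fails, gives the piece just above $0$. Suppose a nonzero piece $\ell$ starts at $\theta'$. By convexity, the property "$s\le\theta'$ or $F(A)=\ell(s)$" holds exactly up to the next breakpoint. Lemma 9 gives that breakpoint and the following piece. We stop at the zero piece. Each piece costs $\tilde O(1)$. ∎

### 4.3 Re-optimizing after $k$ changes

*Mark* the endpoints of the $k$ updated jobs. Also mark the query time, or the endpoints of the queried job. Partition $[0,1)$ into two kinds of blocks:

- the maximal nodes whose closures contain no mark;
- the pieces obtained by cutting the remaining leaves at the marks, which are plain for $J$.

Call these blocks $B_1,\dots,B_K$ from left to right, so $K=O((k+1)\log n)$. Add the plain blocks $B_0=[-1,0)$ and $B_{K+1}=[1,2)$. Apply the $k$ updates to a second copy of the range tree and to the search tree of jobs, and undo them after the query.

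From now on all quantities refer to $J$. By locality, $F$ and $Z^\circ$ are the same for $J$ and $J^0$ when their arguments are blocks of the first kind or points. Plain blocks reduce to points by Lemma 5(d), and are handled like leaves in Lemma 10. Hence the conclusions of Lemma 10 hold for $J$ and for all the blocks $B_i$.

**Lemma 11.** Let $\mathcal A=(A_0,\dots,A_m)$ be a chain of blocks $B_i$, possibly followed by a point. An affine procedure with $\tilde O(m)$ time and $\tilde O(1)$ rounds computes $Z(\mathcal A)$ and the set of inner blocks not contained in $X_s(\mathcal A)$.

*Proof.* Form an acyclic graph on $0,\dots,m$, with an edge of length
$$\delta(i,j)=Z(A_i,A_j)-F(A_j)-\eta$$
for each $i<j$. Here $\eta>0$ is infinitesimal and is handled lexicographically. By Lemma 4, the longest path from $0$ to $m$ is unique, its inner vertices are the required blocks, and its length gives $Z(\mathcal A)$. By Lemma 3,
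$$\delta(i,j')+\delta(i',j)\ge\delta(i,j)+\delta(i',j')\qquad(i<i'<j<j').\tag{8}$$

We recursively compute potentials $\pi$ such that all reduced lengths $\hat\delta(i,j)=\delta(i,j)+\pi(i)-\pi(j)$ are at most $0$. We also compute a path from the first vertex to the last whose edges have reduced length $0$. Such a path is longest. The case $m=1$ is immediate.

For $m>1$, let $c=\lfloor m/2\rfloor$. Solve the problems on $0,\dots,c$ and $c,\dots,m$, and shift the potentials to agree at $c$. Find a pair $i<c<j$ maximizing $\hat\delta(i,j)$, and call the maximum $e$. If $e\le0$, concatenate the two paths.

Suppose $e>0$. If $i$ is not on the left path, that path has an edge $(i',i'')$ with $i'<i<i''$. Inequality (8) also holds for $\hat\delta$, so
$$\hat\delta(i',j)\ge\hat\delta(i,j)+\hat\delta(i',i'')-\hat\delta(i,i'')\ge e.$$
We may therefore replace $i$ by $i'$. Symmetrically, we may assume that $j$ is on the right path. Add $e$ to the potentials of all vertices after $c$. All reduced lengths are now at most $0$. The required path follows the left path to $i$, the edge $(i,j)$, and the right path from $j$.

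To find $e$, view the values $\hat\delta(i,j)$ with $i<c<j$ as a matrix. By (8), a maximum of the middle row splits the columns between the rows above and the rows below, as in [2]. Recursing gives $O(\log m)$ phases of $O(m)$ entries each. Within a phase, we evaluate the entries side by side and take maxima by tournaments. The two halves of the outer recursion also run side by side. This gives the stated time and number of rounds. ∎

Let $\mu(B_i)$ be the minimum of $\sigma$ on $B_i$. By Lemma 1(a), it is the level of $B_i$ in the full chain $(B_0,\dots,B_{K+1})$. So the longest path $\Pi_s$ of the full chain visits exactly the blocks with $\mu<s$.

**Lemma 12.** All values $\mu(B_i)$ can be computed in $\tilde O(K)$ time.

*Proof.* Every positive value of $\sigma$ is at least the smallest workload, since job intervals have length at most $1$. One run of Lemma 11 at a positive lower bound on the workloads therefore finds all blocks with $\mu=0$.

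Call a subchain $\mathcal A=(A_0,\dots,A_m)$ *regular* if each inner block has larger $\mu$ than both end blocks, and smaller $\mu$ than every block omitted between $A_0$ and $A_m$. The stretches between consecutive blocks with $\mu=0$ are regular.

We claim that the level of an inner block in a regular chain equals its value $\mu$. Let $s$ be larger than $\mu(A_0)$ and $\mu(A_m)$, and smaller than $\mu$ of every omitted block. Then $\Pi_s$ visits $A_0$ and $A_m$ and avoids the omitted blocks. Edge lengths depend only on the two blocks joined, so the part of $\Pi_s$ from $A_0$ to $A_m$ is the longest path for $\mathcal A$. Thus $A_i\subseteq X_s(\mathcal A)$ exactly when $s\le\mu(A_i)$. These speeds $s$ form an open interval containing every inner value $\mu(A_i)$, which proves the claim.

Given a regular chain with at least one inner block, apply Lemmas 9 and 11 to the property "at least half of the inner blocks lie in $X_s(\mathcal A)$". In $\tilde O(m)$ time we obtain a median $\theta$ of the inner values and the blocks with $\mu>\theta$. One more run, at $s=\theta$, identifies the blocks with $\mu=\theta$, which are now finished. We recurse on

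- each maximal run of inner blocks with $\mu>\theta$, together with its two neighbours in $\mathcal A$; and
- the chain formed by $A_0$, the inner blocks with $\mu<\theta$, and $A_m$.

These chains are regular. Their sets of inner blocks are disjoint, and each has at most half as many inner blocks as $\mathcal A$. The total time is $\tilde O(K)$. ∎

*Proof of Theorem 2.* Since $F(B_{K+1})=0$, Lemma 4 gives
$$F_s=\sum_{(B_i,B_j)\in\Pi_s}\big(Z(B_i,B_j)-F(B_j)\big).$$
As $s$ grows, blocks join $\Pi_s$ in order of $\mu$, and each replaces one edge by two. So only $O(K)$ edges ever occur, each for an interval of speeds, and we can list them after sorting the values $\mu$.

Let $S$ be the total workload divided by the length of a shortest job interval, both taken over $J^0$ and the inserted jobs. Then $S\ge\max\sigma$. By (6), the energy is the sum, over the listed edges, of the increase of $\Phi[Z(B_i,B_j)-F(B_j)]$ across the edge's interval of speeds within $(0,S]$. Each term takes $\tilde O(1)$ time.

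The speed of a queried job is the least $\mu$ among the blocks in its interval. For a query time $t$, the block starting at $t$ is plain. The regions $\{\sigma\ge s\}$ are unions of job intervals, so $\sigma$ is constant on this block and $\sigma(t)$ is its value $\mu$.

If $\sigma(t)>0$, OPT runs the same job at $t$ as the $\sigma(t)$-schedule. We find it by the search that follows Lemma 8. If $B_i$ is the block ending at $t$, then
$$F([0,t))=Z(B_0,\dots,B_i),\qquad Z([0,t),b)=Z(B_0,\dots,B_i,b).$$
By Lemma 11, each of the logarithmically many search steps takes $\tilde O(K)$ time. ∎

For the fully dynamic problem, divide the updates into phases of length $\lceil\sqrt n\rceil$. During each phase, preprocess the job set as it stood at the start of that phase, doing $\tilde O(\sqrt n)$ of the work with each update. Answer queries from the most recently completed structure, which is at most $2\lceil\sqrt n\rceil$ updates old. This proves our main result.

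**Theorem 3.** In the real RAM model, the optimal continuous DVS schedule of at most $n$ jobs can be maintained deterministically with $\tilde O(n)$ preprocessing time and $\tilde O(\sqrt n)$ worst-case time per operation. The operations are insertions, deletions and the three queries of Theorem 2.

## 5 Further Results

### 5.1 The discrete model

Let the allowed speeds be $s_1<\dots<s_d$, and let $s_0=0$ stand for idling. Let $\bar P$ be the piecewise linear interpolation of $P$ at these speeds. The discrete instance is feasible exactly when $\max\sigma\le s_d$, and its minimum energy is then $\int\bar P(\sigma(t))\,dt$ [8, 9].

**Theorem 4.** With $d$ allowed speeds, feasibility and the exact minimum energy can be maintained deterministically in $\tilde O(\min\{d,\sqrt n\})$ worst-case time per update.

*Proof.* Feasibility means $F_{s_d}=0$, which Theorem 1 maintains. Let $F_0$ be the total workload. By Lemma 1(a), the minimum energy of a feasible instance is
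$$\sum_{i=1}^d\frac{P(s_i)-P(s_{i-1})}{s_i-s_{i-1}}\,\big(F_{s_{i-1}}-F_{s_i}\big).$$
So $d$ copies of the structure of Theorem 1 give update time $O(d\log^4 n)$.

If $d>\sqrt n$, use Theorem 3 with $\bar P$, extended linearly beyond $s_d$, in the definition of $\Phi$. Section 4 uses the power function only through evaluations, and each evaluation of $\bar P$ takes $O(\log d)$ time. ∎

**Corollary 1.** Suppose all workloads lie in $[1/U,U]$ and all job intervals have length at least $1/U$. For $0<\varepsilon<1$, a $(1+\varepsilon)$-approximation of the minimum continuous energy can be maintained in $O(\varepsilon^{-1/2}\log(nU)\log^4 n)$ worst-case time per update.

*Proof.* All positive values of $\sigma$ lie in $[1/U,nU^2]$. Cover this range by a geometric sequence of speeds with ratio $1+\rho$, where $0<\rho\le1$. Linear interpolation has second-order error, so $P\le\bar P\le(1+O(\rho^2))P$ on this range. Take $\rho=\Theta(\sqrt\varepsilon)$ and use one copy of Theorem 1 per speed. ∎

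### 5.2 A matching lower bound

In the OMv problem we are given a Boolean $N\times N$ matrix $M$, and then $N$ Boolean vectors $u$ one at a time. Each Boolean product $Mu$ must be output before the next vector arrives. The OMv conjecture says that no algorithm with error probability at most $1/3$ does this in $O(N^{3-\varepsilon})$ time, for any $\varepsilon>0$. Henzinger, Krinninger, Nanongkai and Saranurak [5, Theorem 2.2] showed that the conjecture implies the same statement even if $M$ may first be preprocessed in polynomial time. We read the conjecture in the machine model used by the data structure.

**Theorem 5.** Assume the OMv conjecture, fix $\varepsilon>0$, and allow polynomial preprocessing time.

(a) In the continuous model, no structure supports updates and exact energy queries in $O(n^{1/2-\varepsilon})$ amortized time per operation. The same holds for updates and queries for $\sigma(t)$.

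(b) In the discrete model with $d=\lceil n^\gamma\rceil$ speeds, for any fixed $\gamma>0$, no structure supports updates and exact energy queries in $O(\min\{d,\sqrt n\}^{1-\varepsilon})$ amortized time per operation.

*Proof.* We use the standard device of adding a product term to an arbitrary matrix to make it Monge. Related product terms appear in the lower bounds of Abboud and Dahlgaard [1]. Here the choice of speed cancels the product term in one row.

We work on the horizon $H=[-N-1,N^2)$. Translating time and dividing all times and workloads by $|H|$ moves the instance to $[0,1)$ without changing any speed. Entries with an index $0$ are taken to be zero.

*Matrix jobs.* For $1\le h,i\le N$, create a job with interval $[-i,hN)$ and workload
$$3+M_{h,i}-M_{h-1,i}-M_{h,i-1}+M_{h-1,i-1}\ \ge1 .$$
The matrix jobs inside $[-i,hN)$ have total workload $3ih+M_{h,i}$.

*Vector jobs.* When $u$ arrives, replace the previous vector jobs by $N$ new ones. The $i$-th has interval $[-i,N)$ and workload $3+u_i-u_{i-1}$. Those inside $[-i,hN)$ have total workload $3i+u_i$.

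*Query jobs.* To find $(Mu)_g$, put $s=3(g+1)$. Insert a job with interval $[0,gN)$ and workload $sgN-1$. At this point,
$$f_s([-i,hN))=3i(h-g)+M_{h,i}+u_i-shN+\begin{cases}sgN-1&h\ge g,\\0&h<g.\end{cases}$$
For $h=g$ this equals $M_{g,i}+u_i-1$. For $h<g$ it is at most $2-sN<0$. For $h>g$ it is at most $(h-g)(3-s)N+1<0$. Intervals $[0,hN)$ also have negative value.

In particular, the total workload so far is at most $s(|H|-1)+1$. Insert one more job, with interval $H$, that brings the total to exactly $s|H|$. Its workload is positive. Now $f_s(H)=0$, and the values on proper subintervals of $H$ are unchanged.

Every job interval contains time $0$, so a nonempty maximizer of $f_s$ is $H$ or one of the intervals just examined. Therefore $F_s>0$ if and only if $(Mu)_g=1$. There are two cases.

- If $F_s=0$, then $\sigma\le s$. Since the total workload is $s|H|$, we have $\sigma=s$ throughout $H$, and the energy is $|H|P(s)$.
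- If $F_s>0$, then $\sigma$ is not constant on $H$, and strict convexity gives energy greater than $|H|P(s)$. Moreover $\sigma(0)>s$, because $\{\sigma>s\}$ is a nonempty union of job intervals.

So one query of either kind determines $(Mu)_g$, after which we delete the two query jobs. There are at most $N^2+N+2$ jobs at any time, and all $N$ vectors together need $O(N^2)$ operations. With $n=N^2+N+2$, a structure as in (a) would solve OMv in $O(N^{3-2\varepsilon})$ time after polynomial preprocessing.

For (b), choose $N=\Theta(\min\{d,\sqrt n\})$ with $N\le d$ and $N^2+N+2\le n$. Include $3(g+1)$, for $1\le g\le N$, among the allowed speeds. In the first case above, the discrete optimum is still $|H|P(s)$. In the second, the discrete instance is infeasible or costs at least the continuous optimum. Since $n$ is polynomial in $N$, a structure as in (b) would solve OMv in $O(N^{3-\varepsilon})$ time after polynomial preprocessing. ∎

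## 6 Conclusion

We have shown that the optimal continuous DVS schedule can be maintained implicitly in $\tilde O(\sqrt n)$ time per operation, and the optimal discrete energy in $\tilde O(\min\{d,\sqrt n\})$ time per update. Both bounds are tight up to subpolynomial factors under the OMv conjecture. At a single speed, the effect of a change is confined to $O(\log n)$ tree nodes and their locked pairs, which makes polylogarithmic updates possible. The polynomial cost arises only when many speeds must be handled exactly.

We have not tried to minimize the logarithmic factors. We also leave open whether the $\tilde O(\sqrt n)$ update time can be combined with polylogarithmic time for speed and job queries.

## References

[1] A. Abboud and S. Dahlgaard. Popular conjectures as a barrier for dynamic planar graph algorithms. FOCS 2016.

[2] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica* 2, 1987.

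[3] G. S. Brodal, L. Georgiadis, K. A. Hansen and I. Katriel. Dynamic matchings in convex bipartite graphs. MFCS 2007.

[4] P. Gawrychowski, S. Mozes and O. Weimann. Submatrix maximum queries in Monge matrices are equivalent to predecessor search. arXiv:1502.07663, 2015.

[5] M. Henzinger, S. Krinninger, D. Nanongkai and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. STOC 2015; arXiv:1511.06773.

[6] T. Ishihara and H. Yasuura. Voltage scheduling problem for dynamically variable voltage processors. ISLPED 1998.

[7] H. Kaplan, S. Mozes, Y. Nussbaum and M. Sharir. Submatrix maximum queries in Monge matrices and Monge partial matrices, and their applications. SODA 2012.

[8] W.-C. Kwon and T. Kim. Optimal voltage allocation techniques for dynamically variable voltage processors. *ACM Transactions on Embedded Computing Systems* 4(1), 2005.

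[9] M. Li and F. F. Yao. An efficient algorithm for computing optimal discrete voltage schedules. *SIAM Journal on Computing* 35(3), 2005.

[10] M. Li, A. C. Yao and F. F. Yao. Discrete and continuous min-energy schedules for variable voltage processors. *Proceedings of the National Academy of Sciences* 103(11), 2006.

[11] M. Li, F. F. Yao and H. Yuan. An $O(n^2)$ algorithm for computing optimal continuous voltage schedules. arXiv:1408.5995, 2014.

[12] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM* 30(4), 1983.

[13] M. H. Overmars and J. van Leeuwen. Maintenance of configurations in the plane. *Journal of Computer and System Sciences* 23(2), 1981.

[14] A. Shioura, N. V. Shakhlevich and V. A. Strusevich. Machine speed scaling by adapting methods for convex optimization with submodular constraints. *INFORMS Journal on Computing* 29(4), 2017.

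[15] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26(2), 1978.

[16] D. E. Willard and G. S. Lueker. Adding range restriction capability to dynamic data structures. *Journal of the ACM* 32(3), 1985.

[17] F. Yao, A. Demers and S. Shenker. A scheduling model for reduced CPU energy. FOCS 1995.
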